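# Optimality of Reframed GES via Moral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen et al. (2022) showed that Greedy Equivalence Search (GES) recovers the true Markov equivalence class when its moves are guided by a consistent measure of conditional dependence. The difficult step of their proof is delegated to Chickering's theorem, formerly Meek's conjecture, whose proof rests on a lengthy analysis of active paths. We give a short proof of their optimality theorem that includes this step. The edge additions that Chickering's theorem requires can be chosen so that, in the relevant moral graphs, they only join neighbors of a node that is never conditioned on. They therefore destroy none of the required separations. The proof uses only textbook facts about d-separation and needs no additional assumption.

## 1 Introduction

Under the causal Markov and faithfulness assumptions, the observational distribution determines a causal directed acyclic graph (DAG) up to its Markov equivalence class (MEC). GES (Meek, 1997; Chickering, 2002) looks for this class by inserting edges in a forward phase and deleting edges in a backward phase. The reframed GES of Shen et al. (2022) decides each move by comparing a conditional dependence statistic with a threshold. Their main result (their Theorem 2) is that this procedure is asymptotically correct.

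The hard part is to show that the backward phase cannot stop too early. Shen et al. obtain this from Theorem 4 of Chickering (2002), which says that a DAG can be turned into any of its independence maps by edge additions and covered edge reversals. Most of the complete argument lies in the proof of that theorem, so a simplification has to take place there.

We keep Chickering's choice of the edge to reverse and replace its justification. On $d$ nodes, being an independence map amounts to $d$ separation statements in undirected moral graphs. One observation shows that all $d$ statements survive the edge additions, and no active path needs to be examined.

Our contributions are the following.

- We prove by moralization that a suitable edge can be covered without losing a given independence map (Lemma 1).
- We deduce Chickering's theorem by induction on the number of nodes (Theorem 2).
- We obtain the optimality of the reframed GES under the original assumptions (Theorem 3).

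The two theorems are known. What is new is the proof.

## 2 Background and Related Work

### 2.1 Preliminaries and Notations

Let $\mathcal G$ be a DAG on a set $\mathbf V$ of $d$ nodes. The parents of $X$ form the set $\mathbf{Pa}^{\mathcal G}(X)$, and the *family* of $X$ is $\mathbf{Fa}^{\mathcal G}(X)=\{X\}\cup\mathbf{Pa}^{\mathcal G}(X)$. The set $\mathbf{An}^{\mathcal G}(\mathbf A)$ consists of $\mathbf A$ and all its ancestors. A *sink* is a node without children. The *moral graph* $M^{\mathcal G}(\mathbf A)$ is the undirected graph on $\mathbf{An}^{\mathcal G}(\mathbf A)$ obtained by making the family of each of these nodes a clique.

We write $\mathbf A\perp_{\mathcal G}\mathbf B\mid\mathbf C$ for d-separation of disjoint sets. By definition, it holds exactly when it holds for every pair of nodes in $\mathbf A\times\mathbf B$. We write $\mathcal G\le\mathcal H$ if $\mathcal H$ is an *independence map* (IMAP) of $\mathcal G$, meaning that every d-separation of $\mathcal H$ holds in $\mathcal G$. Two DAGs are Markov equivalent if each is an IMAP of the other. An edge $Y\to Z$ is *covered* if $\mathbf{Pa}^{\mathcal G}(Z)=\mathbf{Fa}^{\mathcal G}(Y)$.

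We use four standard facts.

**F1 (moralization).** $\mathbf A\perp_{\mathcal G}\mathbf B\mid\mathbf C$ if and only if $\mathbf C$ separates $\mathbf A$ from $\mathbf B$ in $M^{\mathcal G}(\mathbf A\cup\mathbf B\cup\mathbf C)$ (Lauritzen et al., 1990).

**F2 (ordered Markov property).** Let $X_1,\dots,X_d$ be any topological order of $\mathcal H$, and put $\mathbf V_k=\{X_1,\dots,X_k\}$ and $\mathbf S_k=\mathbf{Pa}^{\mathcal H}(X_k)$. Then $\mathcal G\le\mathcal H$ if and only if $X_k\perp_{\mathcal G}\mathbf V_{k-1}\setminus\mathbf S_k\mid\mathbf S_k$ for all $k$ (Verma and Pearl, 1988; Pearl, 1988).

**F3 (contraction).** If $X\perp_{\mathcal G}\mathbf A\mid\mathbf C$ and $X\perp_{\mathcal G}\mathbf B\mid\mathbf A\cup\mathbf C$, then $X\perp_{\mathcal G}\mathbf A\cup\mathbf B\mid\mathbf C$ (Pearl, 1988).

**F4 (single moves).** Adding an edge without creating a cycle yields an IMAP, directly from the definition. Reversing a covered edge yields a Markov equivalent DAG (Chickering, 1995, Lemma 1).

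By F1 and F2, the relation $\mathcal G\le\mathcal H$ is equivalent to

$$
\mathbf S_k\ \text{ separates }\ X_k\ \text{ from }\ \mathbf V_{k-1}\setminus\mathbf S_k\ \text{ in }\ M^{\mathcal G}(\mathbf V_k),\qquad k=1,\dots,d. \tag{1}
$$

### 2.2 Related Work on GES

Meek (1997) reduced the correctness of the two-phase search to his conjecture, which Chickering (2002) then proved. Chickering and Meek (2002) isolated what the forward phase requires of the distribution, and Shen et al. (2022) carried the argument over to dependence measures. Our deduction of Theorem 3 from Theorem 2 follows these works. Analyses of related algorithms continue to invoke Chickering's theorem (Solus et al., 2021; Ejaz and Bareinboim, 2025; Zhang et al., 2026).

### 2.3 Related Work on Meek's Conjecture

Kočka et al. (2001) settled the case of DAGs that differ in at most one adjacency. The closest work to ours is the general proof of Chickering (2002). Given $\mathcal G\le\mathcal H$, he takes a sink $Y$ of $\mathcal H$ and shows that its descendants in $\mathcal G$ have a unique maximal element with respect to $\mathcal H$. He then covers and reverses an edge from $Y$ towards that element, and justifies the additions by a case analysis of active paths. The sink-by-sink strategy and the choice of edge used below are his. Our argument needs neither the uniqueness lemma nor the path analysis.

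Covering an edge and then reversing it is the arc reversal of influence diagrams (Shachter, 1986). Peña (2011a), correcting Matzkevich and Abramson (1993), used it to construct the minimal IMAP for a prescribed order, which gives another route to the conjecture. Peña (2011b) extended the conjecture to chain graphs. That proof proceeds by induction on the occurrences of an added edge in an active route, with several levels of cases.

F2 is a familiar test for inclusion of DAG models (Peña, 2011a; van Oostrum et al., 2022). It is also familiar, from variable elimination, that joining the neighbors of an unconditioned node does not affect undirected separation. We have not seen these two ideas used to prove Meek's conjecture.

## 3 Transforming a DAG into an IMAP

### 3.1 Covering One Edge

**Definition 1 (Covering).** Let $Y\to Z$ be an edge of $\mathcal G$, and let

$$
\mathbf C=\big(\mathbf{Pa}^{\mathcal G}(Y)\cup\mathbf{Pa}^{\mathcal G}(Z)\big)\setminus\{Y\}.
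$$

To *cover* $Y\to Z$ is to add every missing edge from $\mathbf C$ to $Y$ and from $\mathbf C$ to $Z$.

In general, covering can create a cycle or destroy a d-separation that we need. The next lemma says that both can be avoided. The proofs of all three results are in Appendix B.

**Lemma 1.** *Let $\mathcal G\le\mathcal H$, and let $Y$ be a sink of $\mathcal H$ that is not a sink of $\mathcal G$. Then $Y$ has a child $Z$ in $\mathcal G$ such that covering $Y\to Z$ produces a DAG $\mathcal G^+\le\mathcal H$.*

The idea is to choose $Z$ so that it enters the growing sets $\mathbf{An}^{\mathcal G}(\mathbf V_k)$ at the same time as $Y$. The moral graphs in (1) then keep their nodes and gain only edges between neighbors of $Y$. These edges are harmless because a sink of $\mathcal H$ lies in no separator $\mathbf S_k$.

*Remark.* The choice of $Z$ matters. Let $\mathcal G$ be $X_1\leftarrow Y\to X_3\leftarrow X_2$. Let $\mathcal H$ have every forward edge in the order $X_1,X_2,X_3,Y$ except $X_1\to X_2$. Covering $Y\to X_3$ would create the path $X_2\to Y\to X_1$ and destroy the marginal independence of $X_1$ and $X_2$. The rule above selects $Z=X_1$.

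### 3.2 Chickering's Theorem

Repeated use of Lemma 1 makes $Y$ a sink of both graphs, after which it can be set aside. This gives the following result.

**Theorem 2 (Chickering, 2002).** *If $\mathcal G\le\mathcal H$, then there is a finite sequence of DAGs from $\mathcal G$ to $\mathcal H$ in which each step adds one edge or reverses one covered edge. Every DAG $\mathcal K$ in the sequence satisfies $\mathcal G\le\mathcal K\le\mathcal H$.*

## 4 Optimality of the Reframed GES

### 4.1 The Algorithm

The nodes are now random variables with joint distribution $P_{\mathbf V}$. For distinct $X,Y$ and $\mathbf S\subseteq\mathbf V\setminus\{X,Y\}$, let $\hat T_n(X,Y\mid\mathbf S)$ be a statistic of an i.i.d. sample of size $n$.

**Definition 2 ($\tau$-consistency; Shen et al., 2022).** For a threshold $\tau>0$, the statistics are *$\tau$-consistent* if each triple $(X,Y,\mathbf S)$ satisfies the following with probability tending to one:

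1. $\hat T_n(X,Y\mid\mathbf S)<\tau$ when $X$ and $Y$ are conditionally independent given $\mathbf S$ under $P_{\mathbf V}$;
2. $\hat T_n(X,Y\mid\mathbf S)>\tau$ when they are not.

The states of the search are MECs. A *move* takes any DAG in the current class, inserts or deletes one edge $X\to Y$ so that the result is a DAG, and passes to the class of the result. The *local score* of the move is $\hat T_n(X,Y\mid\mathbf{Pa}^{\mathcal K}(Y))$, where $\mathcal K$ is the one of the two DAGs that lacks the edge. Appendix A recalls how these moves are encoded as operators.

The forward phase (FES) starts from the empty graph and performs a highest-scoring insertion as long as some insertion scores above $\tau$. The backward phase (BES) then performs a lowest-scoring deletion as long as some deletion scores below $\tau$.

### 4.2 The Main Theorem

**Theorem 3 (Shen et al., 2022, Theorem 2).** *Suppose that $P_{\mathbf V}$ is Markov and faithful to a DAG $\mathcal G^*$, so that its conditional independences are exactly the d-separations of $\mathcal G^*$. If the statistics are $\tau$-consistent, then the reframed GES returns the MEC of $\mathcal G^*$ with probability tending to one as $n\to\infty$.*

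*Remark.* The proof shows that the output is correct on every sample for which all the statistics lie on the correct side of $\tau$, however ties are broken. Hence, if Definition 2 holds almost surely for all large $n$, so does the conclusion.

## 5 Conclusion

We proved the optimality of the reframed GES from four textbook facts, with Chickering's theorem established along the way. Once the IMAP relation is expressed in moral graphs, the analysis of active paths reduces to replacing an undirected edge $U-W$ by the detour $U-Y-W$. Since Theorem 2 is purely graphical, the same simplification applies to the standard score-based GES.

## References

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.

Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554.

Chickering, D. M. and Meek, C. (2002). Finding optimal Bayesian networks. *UAI*.

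Ejaz, A. and Bareinboim, E. (2025). Less greedy equivalence search. arXiv:2506.22331.

Kočka, T., Bouckaert, R. R. and Studený, M. (2001). On characterizing inclusion of Bayesian networks. *UAI*.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*, 20:491–505.

Matzkevich, I. and Abramson, B. (1993). Deriving a minimal I-map of a belief network relative to a target ordering of its nodes. *UAI*.

Meek, C. (1997). *Graphical Models: Selecting Causal and Statistical Models*. PhD thesis, Carnegie Mellon University.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Peña, J. M. (2011a). Finding consensus Bayesian network structures. arXiv:1101.1715.

Peña, J. M. (2011b). Towards optimal learning of chain graphs. arXiv:1109.5404.

Shachter, R. D. (1986). Evaluating influence diagrams. *Operations Research*, 34:871–882.

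Shen, X., Zhu, S., Zhang, J., Hu, S. and Chen, Z. (2022). Reframed GES with a neural conditional dependence measure. *UAI*.

Solus, L., Wang, Y. and Uhler, C. (2021). Consistency guarantees for greedy permutation-based causal inference algorithms. *Biometrika*, 108:795–814.

van Oostrum, J., van Hintum, P. and Ay, N. (2022). Inversion of Bayesian networks. arXiv:2212.10649.

Verma, T. and Pearl, J. (1988). Causal networks: semantics and expressiveness. *UAI*.

Zhang, W., Wang, Y. and Gu, Y. (2026). Discrete causal representation learning. arXiv:2603.25017.

## Appendix A: Insert and Delete Operators

Shen et al. describe the moves of Section 4.1 through Chickering's operators on the completed partially directed graph $\mathcal P$ of the current class. An operator is *valid* when it is realized by inserting or deleting the edge in a member of the class. We check that the local score does not depend on which member realizes the operator, so that the two descriptions agree.

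Let $\mathbf N$ be the set of nodes that are adjacent to $X$ and joined to $Y$ by an undirected edge of $\mathcal P$. Recall that the edges of every v-structure are directed in $\mathcal P$.

**Insertion.** Inserting $X\to Y$ in a member $\mathcal G$ is encoded as $Insert(X,Y,\mathbf T)$. Here $\mathbf T$ consists of the undirected neighbors of $Y$ that are not adjacent to $X$ and are parents of $Y$ in $\mathcal G$. No $W\in\mathbf N$ can be a child of $Y$ in $\mathcal G$: an edge $W\to X$ would close a cycle with the new edge, and an edge $X\to W$ would form the v-structure $X\to W\leftarrow Y$. The conditioning set is therefore $\mathbf{Pa}^{\mathcal P}(Y)\cup\mathbf N\cup\mathbf T$.

**Deletion.** Deleting $X\to Y$ from a member $\mathcal G$ is encoded as $Delete(X,Y,\mathbf R)$, where $\mathbf R$ consists of the nodes of $\mathbf N$ that are children of $Y$ in $\mathcal G$. A parent $W\ne X$ of $Y$ that is not adjacent to $X$ forms a v-structure with $X$, so it belongs to $\mathbf{Pa}^{\mathcal P}(Y)$. The conditioning set is therefore $\big(\mathbf{Pa}^{\mathcal P}(Y)\cup(\mathbf N\setminus\mathbf R)\big)\setminus\{X\}$.

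Our BES is the one described in Section 3.2 of Shen et al. To match that description, the running minimum in their appendix pseudocode should start at $+\infty$ rather than $0$.

## Appendix B: Proofs

### B.1 Proof of Lemma 1

*Choice of $Z$.* Take a topological order of $\mathcal H$ with $X_d=Y$, and put $\mathbf A_k=\mathbf{An}^{\mathcal G}(\mathbf V_k)$. Let $m$ be the least index with $Y\in\mathbf A_m$. Since $Y$ has a child in $\mathcal G$, we have $m<d$. Thus $Y\notin\mathbf V_m$, and so $Y$ has a child in $\mathbf A_m$. Let $Z$ be the first such child in a topological order of $\mathcal G$. The sets $\mathbf A_k$ increase and are closed under taking parents in $\mathcal G$, so

$$
\mathbf A_k\ \text{ contains both }Y\text{ and }Z\text{ if }k\ge m,\ \text{ and neither if }k<m. \tag{2}
$$

Let $\mathcal G^+$ be the result of covering $Y\to Z$, with $\mathbf C$ as in Definition 1.

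*$\mathcal G^+$ is acyclic.* Let $\mathbf D$ consist of $Y$ and its descendants in $\mathcal G$. No parent of $Y$ lies in $\mathbf D$. Nor does a parent $W\ne Y$ of $Z$, since the second node of a directed path $Y\to\cdots\to W\to Z$ would be a child of $Y$ in $\mathbf A_m$ that precedes $Z$. Hence $\mathbf C\cap\mathbf D=\emptyset$. Every new edge therefore enters $\mathbf D$ from outside, while no edge leaves $\mathbf D$. So no new edge lies on a directed cycle.

*$\mathcal G^+$ satisfies (1).* By (2), each $\mathbf A_k$ is still closed under taking parents in $\mathcal G^+$. Hence $M^{\mathcal G}(\mathbf V_k)$ and $M^{\mathcal G^+}(\mathbf V_k)$ have the same nodes, and they coincide for $k<m$.

Let $k\ge m$. Only the families of $Y$ and $Z$ can have changed, and both now lie in $\mathbf{Fa}^{\mathcal G}(Y)\cup\mathbf{Fa}^{\mathcal G}(Z)$. Every node of this union other than $Y$ is already a neighbor of $Y$ in $M^{\mathcal G}(\mathbf V_k)$. So each new moral edge $U-W$ can be replaced by the old path $U-Y-W$.

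Since $Y$ is a sink of $\mathcal H$, we have $Y\notin\mathbf S_k$. These replacements thus turn any path of $M^{\mathcal G^+}(\mathbf V_k)$ that avoids $\mathbf S_k$ into a walk of $M^{\mathcal G}(\mathbf V_k)$ that avoids $\mathbf S_k$ and has the same ends. Therefore (1) passes from $\mathcal G$ to $\mathcal G^+$, and $\mathcal G^+\le\mathcal H$. ∎

### B.2 Proof of Theorem 2

The second assertion follows from the first by F4. We prove the first by induction on $d$, the case $d=1$ being trivial. Fix a topological order of $\mathcal H$ and let $Y=X_d$.

While $Y$ has a child in $\mathcal G$, cover the edge $Y\to Z$ given by Lemma 1, adding one edge at a time, and then reverse it. The graphs before the reversal are subgraphs of $\mathcal G^+$ and hence are DAGs. By Lemma 1 and F4, the result is a DAG of which $\mathcal H$ is still an IMAP. Covering adds no edge out of $Y$, so $Y$ loses one child in each round. We may therefore assume that $Y$ is a sink of $\mathcal G$.

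Now (1) with $k=d$ gives $\mathbf{Pa}^{\mathcal G}(Y)\subseteq\mathbf{Pa}^{\mathcal H}(Y)$. For $k<d$ we have $M^{\mathcal G-Y}(\mathbf V_k)=M^{\mathcal G}(\mathbf V_k)$, so (1) also gives $\mathcal G-Y\le\mathcal H-Y$. By induction, a sequence of the required kind leads from $\mathcal G-Y$ to $\mathcal H-Y$. The same steps are legal with $Y$ present, because a sink belongs to no parent set and no directed cycle. Adding the missing edges into $Y$ then yields $\mathcal H$. ∎

### B.3 Proof of Theorem 3

There are finitely many triples $(X,Y,\mathbf S)$. With probability tending to one, it therefore holds for all of them at once that $\hat T_n(X,Y\mid\mathbf S)$ is below $\tau$ if $X\perp_{\mathcal G^*}Y\mid\mathbf S$ and above $\tau$ otherwise. We work on this event and write $\perp$ for $\perp_{\mathcal G^*}$. Each phase stops after at most $\binom d2$ moves. For a DAG $\mathcal H$ in the current class, we use the notation of F2.

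*FES ends at an IMAP of $\mathcal G^*$.* Let $\mathcal H$ belong to the class at which FES stops. For every $k$ and every $X\in\mathbf V_{k-1}\setminus\mathbf S_k$, inserting $X\to X_k$ is an available move. Its score does not exceed $\tau$, so $X_k\perp X\mid\mathbf S_k$. Hence $X_k\perp\mathbf V_{k-1}\setminus\mathbf S_k\mid\mathbf S_k$, and F2 gives $\mathcal G^*\le\mathcal H$.

*BES preserves this property.* Suppose that $\mathcal G^*\le\mathcal H$ and that BES deletes $X\to X_k$ from $\mathcal H$. Put $\mathbf S=\mathbf S_k\setminus\{X\}$. The score of the move gives $X_k\perp X\mid\mathbf S$, and F2 gives $X_k\perp\mathbf V_{k-1}\setminus\mathbf S_k\mid\mathbf S\cup\{X\}$. By F3,

$$
X_k\perp\mathbf V_{k-1}\setminus\mathbf S\mid\mathbf S.
$$

The order is still topological and no other parent set has changed. By F2, the new DAG is an IMAP of $\mathcal G^*$.

*BES stops only at the true class.* Suppose that $\mathcal G^*\le\mathcal H$ and that the two DAGs are not Markov equivalent. By F4, the sequence from $\mathcal G^*$ to $\mathcal H$ in Theorem 2 contains an addition. Let the last addition turn $\mathcal K$ into $\mathcal K'$ by adding $X\to Y$. Then $\mathcal G^*\le\mathcal K$, and $\mathcal K'$ is Markov equivalent to $\mathcal H$.

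A topological order of $\mathcal K'$ is also one of $\mathcal K$. In this order $X$ precedes $Y$, and $X\notin\mathbf{Pa}^{\mathcal K}(Y)$. So F2 gives $X\perp Y\mid\mathbf{Pa}^{\mathcal K}(Y)$. Deleting $X\to Y$ from $\mathcal K'$ is thus a move from the class of $\mathcal H$ with score below $\tau$, and BES does not stop at that class.

It follows that BES stops at the MEC of $\mathcal G^*$. ∎
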